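# Rank Queries for Fast Constrained Maximization of Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-adaptivity algorithms for submodular maximization under general side constraints query the objective in few rounds, but they spend polynomially many rounds on the independence oracle. For matroids, a rank oracle removes this bottleneck. In this paper, we ask whether it does so for $p$-extendible systems and for $p$-systems.

For $p$-extendible systems the answer is yes. We obtain a $(1+\varepsilon)(p+2+1/p)$-approximation for non-monotone objectives in $\mathrm{poly}(p,\log n,1/\varepsilon)$ rounds, counting the calls to all oracles. Polynomially many rank queries cannot give a ratio below $p-o(1)$.

For $p$-systems the answer is no. For every fixed $p>1$, any constant-factor approximation needs $n^{\Omega(1)}$ rounds, even for an additive objective. The best ratio attainable in poly-logarithmically many rounds lies between $\Omega(\log n/\log\log n)$ and $O(p\log^2 n)$.

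## 1 Introduction

Many selection tasks in machine learning ask for a feasible set that maximizes a submodular function. Greedy algorithms handle very general constraints. They give a $(p+1)$-approximation for monotone functions on $p$-systems (Fisher et al., 1978), and a $(p+1)^2/p$-approximation for non-monotone functions on $p$-extendible systems (Feldman et al., 2017). However, they select one element at a time.

Balkanski and Singer (2018) initiated the study of the number of query rounds needed for submodular maximization. Quinzan et al. (2021) proposed an algorithm for $p$-systems and $p$-extendible systems with poly-logarithmically many rounds of value queries. Cui et al. (2023) reported errors in its analysis for $p$-systems and gave another algorithm. Both algorithms generate feasible sequences with a routine of Karp et al. (1988), which takes $O(\sqrt n)$ rounds of independence queries.

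A polynomial cost is unavoidable with that oracle. Matroid bases can be found in $\tilde O(n^{3/7})$ rounds (Khanna et al., 2026), but a constant-factor approximation needs $\tilde\Omega(n^{1/3})$ rounds already on partition matroids (Karp et al., 1988; Balkanski et al., 2019).

With a rank oracle, poly-logarithmically many rounds suffice for matroids (Balkanski et al., 2019; Chekuri and Quanrud, 2019). Chekuri and Quanrud also handle $p$-matchoids, given a separate oracle for each underlying matroid. General $p$-extendible systems have no such decomposition.

**Table 1.** Non-monotone submodular maximization for fixed $p$. Rounds count the calls to all oracles, $r$ is the maximum size of a feasible set, and $\approx$ hides a factor $1+\varepsilon$.

| Constraint | Reference | Oracle | Ratio | Rounds |
|---|---|---|---|---|
| $p$-system | Cui et al. | independence | $\approx(\sqrt{p+1}+1)^2$ | $\tilde O(\sqrt n)$ |
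| | **Theorem 1** | rank | $O(p\log^2n)$ | $O(\log^2 n)$ |
| | **Theorem 2** (lower bound) | rank | $\Omega(\log n/\log\log n)$ | polylog |
| $p$-extendible | Feldman et al. | independence | $(p+1)^2/p$ | $O(r)$ |
| | Quinzan et al. (as stated) | independence | $\approx(p+1)^2/p$ | $\tilde O(\sqrt n)$ |
| | **Theorem 3** | rank | $\approx(p+1)^2/p$ | polylog |
| | **Theorem 4** (lower bound) | rank | $p-o(1)$ | polynomial |
| $p$-matchoid | Chekuri and Quanrud | rank of each matroid | $\approx(4p+4)/(1+o(1))$ | $O(\log^2n)$ |

**Our contribution.** Quinzan et al. (2021, Section 6) remark that rank queries find a maximum independent set in poly-logarithmically many rounds, and then set that oracle aside. We ask whether the rank oracle *of the system itself* makes their two optimization problems fully parallel. To our knowledge, this question has not been studied.

The difficulty is that spans are not monotone outside matroids. Consider the matchings of a path with edges $a,b,c$. Adding $a$ does not increase the rank of $\{b\}$, but it does increase the rank of $\{b,c\}$. The oracle may thus answer with a set that abandons earlier and more valuable choices. Monotone spans are an explicit requirement in Chekuri and Quanrud (2019, Remark 2.2).

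We show that this effect can be controlled in $p$-extendible systems, where we match the ratio of Feldman et al. (2017) up to a factor $1+\varepsilon$. In $p$-systems, the same effect rules out every constant ratio.

Section 2 defines the problems and Section 3 the algorithms. Sections 4–6 state the results, and Section 7 concludes. All proofs are in the appendix.

## 2 Problem Description

**Submodularity.** Let $V$ be a set of $n\ge2$ elements. A function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. We write $A+e$ for $A\cup\{e\}$, and $f(e\mid A)=f(A+e)-f(A)$.

**$p$-Systems.** Let $\mathcal I$ be a non-empty, downward-closed family of subsets of $V$, called *independent*. A *base* of $U\subseteq V$ is an inclusion-wise maximal independent subset of $U$.

**Definition 1.** For a real $p\geq1$, $\mathcal I$ is a *$p$-system* if $|A|\le p|B|$ whenever $A$ and $B$ are bases of the same set.

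**Problem 1.** Maximize a non-negative submodular function over a $p$-system.

**$p$-extendible Systems.** The following subclass is due to Mestre (2006).

**Definition 2.** For an integer $p\ge1$, $\mathcal I$ is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)+e\in\mathcal I$.

**Problem 2.** Maximize a non-negative submodular function over a $p$-extendible system.

**Adaptivity.** The *rank oracle* returns $\mathrm{rk}(U)$, the maximum size of an independent subset of $U$. In particular, it answers independence queries. A *round* consists of polynomially many value and rank queries, which depend only on the answers from earlier rounds. An algorithm has ratio $\alpha$ if its output $\Omega$ is always independent and $f(\mathrm{OPT})\le\alpha\,\mathbb E f(\Omega)$, where $\mathrm{OPT}$ is an optimal solution.

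Quinzan et al. also mention a second notion of rank: the largest intersection of $U$ with a maximum independent set of $V$. The two notions agree on matroids. We use the first, but Theorem 2 holds even if both oracles are available.

**Notation.** Let $r=\mathrm{rk}(V)$, and let $\nu(U)=|U|-\mathrm{rk}(U)$ be the *nullity* of $U$. Adding an element increases exactly one of $\mathrm{rk}$ and $\nu$ by one. Define
$$\mathrm{sp}(Q)=\{e\notin Q:\mathrm{rk}(Q+e)=\mathrm{rk}(Q)\},\qquad \mathrm{core}(Q)=\{e\in Q:\mathrm{rk}(Q-e)<\mathrm{rk}(Q)\}.$$
Both sets can be computed in one round. The core is the intersection of all maximum independent subsets of $Q$, so it is independent. Furthermore,
$$Z+e\notin\mathcal I\quad\text{for every maximum independent } Z\subseteq Q\text{ and every } e\in\mathrm{sp}(Q).\tag{1}$$
The set $\mathrm{unif}(P,u)$ contains each element of $P$ independently with probability $u$. Our algorithms assume that all singletons are independent, since the other elements can be removed in one round.

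## 3 Algorithms

We use two sub-routines and one main algorithm.

**RANK-SEQUENCE.** This routine adapts the adaptive sequencing of Balkanski et al. (2019). It uses an unconstrained random order, so the batch $B$ that it returns may be dependent. It takes one round.

> **Algorithm 1:** RANK-SEQUENCE$(X,S,H,\theta,\delta)$
>
> 1. Order $X$ uniformly at random as $a_1,a_2,\dots$, and let $A_i=\{a_1,\dots,a_i\}$.
> 2. For $0\le i\le|X|$, let $X_i=\{e\in X\setminus A_i: f(e\mid H\cup A_i)\ge\theta,\ e\notin\mathrm{sp}(S\cup A_i)\}$.
> 3. Let $\ell=\min\{i:|X_i|<(1-\delta)|X|\}$.
> 4. Return $B=A_\ell$, $\;G=\{a_i:i\le\ell,\ a_i\in X_{i-1}\}$, and $D=X\cap\mathrm{sp}(S\cup B)$.

**REPAIR.** This is the main new routine. Given an independent set $S$ and a disjoint batch $B$, it finds a large independent subset of $S\cup B$ that keeps *each* element of $S$ with probability at least $1-\eta$. It grows $S$ in small random steps and deletes the elements that become spanned. Periodically, it restores independence by taking the core of a slightly thinned set. Its parameters are
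$$L=\lceil\log_2n\rceil+2,\quad J=\lceil8p\ln(4n)\rceil,\quad\gamma=\frac{\eta}{JL},\quad K=\Big\lceil\frac{4J}{\gamma}\Big\rceil,\quad\tau=\frac1{4pK}.$$

> **Algorithm 2:** REPAIR$(S,B,\eta)$
>
> While $S\cup B\notin\mathcal I$, run the following *stage*.
>
> 1. Set $Q\gets S$, $P\gets B$, $F\gets\emptyset$.
> 2. Run the following *window* $J$ times.
>    - (a) Repeat $K$ times: draw $u\in[0,\tau]$ uniformly, move $\mathrm{unif}(P,u)$ from $P$ to $Q$, and then move $P\cap\mathrm{sp}(Q)$ from $P$ to $F$.
>    - (b) Draw $u\in[0,\gamma]$ uniformly, and move $\mathrm{unif}(Q,u)$ from $Q$ to $F$.
>    - (c) Set $Q\gets\mathrm{core}(Q)$.
> 3. Set $S\gets S\setminus F$ and $B\gets B\setminus F$.
>
> When the loop ends, return $S\cup B$.

The elements that leave $Q$ in step (c) are not deleted. They take part in the next stage.

**RANK-SAMPLING.** The main algorithm lowers a threshold and accepts each batch with probability $\varphi$. This is the sampling idea of Feldman et al. (2017), applied to whole batches as in Cui et al. (2023). As in Chekuri and Quanrud (2019), marginal values refer to a possibly dependent superset $H$ of the solution. There is a *general* variant for Problem 1 and an *extendible* variant for Problem 2. Let
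$$j^*=\lceil\log_{1+\varepsilon}(r/\varepsilon)\rceil,\qquad T=(j^*+1)\lceil\delta^{-1}\ln n\rceil .$$

> **Algorithm 3:** RANK-SAMPLING$(f,\mathcal I,\varepsilon,\delta,\varphi)$
>
> 1. Let $\mu=\max_ef(e\mid\emptyset)$. If $\mu\le0$, return $\emptyset$.
> 2. Set $W\gets V$ and $S,H,\Gamma\gets\emptyset$.
> 3. For $j=0,\dots,j^*$, let $\theta=\mu(1+\varepsilon)^{-j}$. While $X=\{e\in W:f(e\mid H)\ge\theta\}$ is non-empty, run the following *iteration*.
>    - Set $(B,G,D)\gets$ RANK-SEQUENCE$(X,S,H,\theta,\delta)$ and $W\gets W\setminus B$.
>    - With probability $\varphi$, *accept* the iteration:
>      - Set $H\gets H\cup B$, $\;\Gamma\gets\Gamma\cup G$, $\;W\gets W\setminus D$.
>      - *General variant:* draw $u\in[\frac12,1]$ uniformly, and store the candidate $\mathrm{core}(\mathrm{unif}(G,u))$.
>      - *Extendible variant:* set $S\gets$ REPAIR$(S,B,\varepsilon/T)$.
> 4. *General variant:* return the best set among $\emptyset$ and the candidates. *Extendible variant:* return $S\cap\Gamma$.

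## 4 Analysis for $p$-Systems

A poly-logarithmic ratio is attainable for Problem 1.

**Theorem 1.** *With $\varepsilon=1/4$, $\delta=1/11$ and $\varphi=1/2$, the general variant of Algorithm 3 has ratio $O(p\log^2n)$. Its expected number of rounds is $O(\log^2n)$.*

Appendix B contains the proof. Our first main result is that the ratio must grow with $n$.

**Theorem 2.** *For every $p>1$ there is a constant $c$ with the following property. Let $k\ge6$, $R\ge1$ and $n\ge(ckR)^{8k}$ be integers. Then there is an additive function $f$ on $n$ elements such that every randomized algorithm with $R$ rounds and at most $\exp(n^{1/4})$ queries has ratio at least $(k-1)/5$ on some $p$-system.*

The proof is in Appendix C. For fixed $p>1$, it follows that $R$ rounds force the ratio
$$\Omega\Big(\frac{\log n}{\log R+\log\log n}\Big),$$
and that a constant ratio $\alpha$ needs $n^{\Omega(1/\alpha)}$ rounds. These asymptotic bounds also hold if $R$ is the expected number of rounds, since stopping after $kR$ rounds loses at most $f(\mathrm{OPT})/k$ in expectation.

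In contrast, a $1$-system is a matroid. There, an additive function is maximized exactly by one round of rank queries to the prefixes of the sorted order.

The next result, proved in Appendix D, shows that for additive functions the exponent of $\log n$ in Theorem 2 is optimal as $p\to1$.

**Proposition 1.** *For additive functions on $p$-systems, $O(\log\log n)$ rounds suffice for the ratio $O\big(p^3(\log_2 n)^{1+\log_2p}\big)$.*

## 5 Analysis for $p$-extendible Systems

The following inequality replaces the monotonicity of spans. It bounds the number of elements that are spanned at *some* time, even if they are no longer spanned later.

**Lemma 1.** *Let $\mathcal I$ be $p$-extendible, let $Q_1,\dots,Q_K\subseteq Q\subseteq U$, and let $D_i\subseteq\mathrm{sp}(Q_i)\cap(U\setminus Q)$. Then*
$$|D_1\cup\dots\cup D_K|\le p\,\nu(U)+pK\,\nu(Q).$$

In a window of REPAIR, the nullity of $Q$ grows in proportion to the number of spanned elements. Lemma 1 bounds that number in terms of the nullity. A window samples only an $O(1/p)$ fraction of $P$, so the two bounds together force the nullity to stay small.

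**Lemma 2.** *Let $\mathcal I$ be $p$-extendible, $S\in\mathcal I$, $B\cap S=\emptyset$ and $\eta\in(0,1)$. Let $\kappa=4pJ$. Then REPAIR$(S,B,\eta)$ returns an independent set $(S\cup B)\setminus(F_a\cup F_b)$, where*

1. *$F_a\subseteq B$ and $\mathbb E|F_a|\le\kappa\,\nu(S\cup B)$;*
2. *each element belongs to $F_b$ with probability at most $\eta$.*

*Its expected number of rounds is $O(p^3\eta^{-1}\log^5n)$.*

Both lemmas are proved in Appendix E. They yield our second main result, proved in Appendix F.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$, $\delta=\varepsilon/(\kappa+1)$ and $\varphi=1/(p+1)$. The output $\Omega$ of the extendible variant of Algorithm 3 satisfies*
$$f(\mathrm{OPT})\le\Big(\frac{1+\varepsilon}{1-2\varepsilon}\Big)^2\,\frac{(p+1)^2}{p}\;\mathbb Ef(\Omega).$$
*If $f$ is monotone, the choice $\varphi=1$ improves $(p+1)^2/p$ to $p+1$. In both cases the expected number of rounds is $O(p^7\varepsilon^{-5}\log^{11}(n/\varepsilon))$.*

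## 6 Query Complexity of the Rank Oracle

Algorithm 3 makes $O(n^2)$ queries per round. One might expect that more queries give a much better ratio, since $O(n)$ sequential rank queries maximize cardinality exactly. For this reason, the hardness results of Feldman et al. (2017) for the independence oracle do not apply. Nevertheless, the ratios of Theorem 3 are optimal up to an additive constant.

**Theorem 4.** *Fix an integer $p\ge2$. For infinitely many $n$ there is a coverage function on $n$ elements such that every randomized algorithm with at most $2^{n^{1/7}}$ queries has ratio at least $p-o(1)$ on some $p$-extendible system.*

The proof is in Appendix G.

## 7 Conclusion

A rank oracle gives a nearly optimal ratio in poly-logarithmically many rounds on $p$-extendible systems. On $p$-systems it gives no constant ratio in that many rounds, however close $p>1$ is to one.

These are results on oracle complexity. Evaluating the rank can be NP-hard for $p\ge3$, and we have not optimized the exponents in Theorem 3. It remains open to close the gap between Theorems 1 and 2, and to remove the dependence on $p$ from the number of rounds in Theorem 3.

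# Appendix

## A Common Tools

### A.1 Preliminary Results

**Lemma 3** (Buchbinder et al., 2014, Lemma 2.2). *Let $g$ be non-negative and submodular. If a random set $H$ contains each element with probability at most $\varphi$, not necessarily independently, then $\mathbb Eg(H)\ge(1-\varphi)g(\emptyset)$.*

The next lemma is a standard consequence of Definition 2.

**Lemma 4.** *Let $\mathcal I$ be $p$-extendible and $A,B\in\mathcal I$. Then there is $Y\subseteq B\setminus A$ with $|Y|\le p|A\setminus B|$ and $A\cup(B\setminus Y)\in\mathcal I$.*

*Proof.* Insert the elements of $A\setminus B$ into $B$ one at a time. To insert $e$ into the current set $B'$, apply Definition 2 to $A\cap B'\subseteq B'$. This is allowed because $(A\cap B')+e\subseteq A$. Each insertion removes at most $p$ elements, none of them in $A$. ∎

**Lemma 5.** *Let $Q,P$ be disjoint, $P_u=\mathrm{unif}(P,u)$ and $\psi(u)=\mathbb E\,\nu(Q\cup P_u)$. For fixed $u$, we have $0\le\psi'(u)\le|P|$ and*
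$$\mathbb E|P\cap\mathrm{sp}(Q\cup P_u)|=(1-u)\psi'(u),\qquad\mathbb E|P_u\setminus\mathrm{core}(Q\cup P_u)|=u\,\psi'(u).\tag2$$
*Consequently:*

*(a) If $u$ is uniform in $[0,\tau]$ and $\tau\le\frac12$, then $\mathbb E\,\nu(Q\cup P_u)-\nu(Q)\le2\tau\,\mathbb E|P\cap\mathrm{sp}(Q\cup P_u)|$.*

*(b) If $u$ is uniform in $[1-\gamma,1]$, then $\mathbb E|P_u\setminus\mathrm{core}(P_u)|\le\nu(P)/\gamma$.*

*Proof.* Let $\mathcal E_e$ be the event $e\in\mathrm{sp}(Q\cup(P_u-e))$. Differentiating the multilinear extension of $\nu$, as in the Margulis–Russo formula, gives $\psi'(u)=\sum_{e\in P}\Pr[\mathcal E_e]$.

The event $\mathcal E_e$ is independent of whether $e\in P_u$. If $e\notin P_u$, it says that $e\in\mathrm{sp}(Q\cup P_u)$. If $e\in P_u$, it says that $e\notin\mathrm{core}(Q\cup P_u)$. This proves (2).

In (a), the left side is at most $\psi(\tau)-\psi(0)=\tau\,\mathbb E\psi'(u)$, and $1-u\ge\frac12$. In (b), take $Q=\emptyset$. The left side is then at most $\mathbb E\psi'(u)\le\psi(1)/\gamma$. ∎

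### A.2 Additional Lemmas

These lemmas hold for both variants of Algorithm 3. We assume $\mu>0$, since otherwise $\emptyset$ is optimal.

**Lemma 6.** *If $S\in\mathcal I$, the output of Algorithm 1 satisfies $\nu(S\cup B)\le|B\setminus G|$ and $\mathbb E|B\setminus G|\le\delta\,\mathbb E|B|$.*

*Proof.* Add $a_1,\dots,a_\ell$ to $S$ in order. Each element of $G$ increases the rank, which gives the first claim.

The event $i\le\ell$ is determined by $a_1,\dots,a_{i-1}$, and it implies $|X_{i-1}|\ge(1-\delta)|X|$. Given these elements, $a_i$ is uniform in $X\setminus A_{i-1}$. Hence $\Pr[i\le\ell,\ a_i\notin X_{i-1}]\le\delta\Pr[i\le\ell]$. Summing over $i$ gives the second claim. ∎

**Lemma 7.** *At most $T$ iterations are accepted. The expected number of iterations is at most $T/\varphi$.*

*Proof.* Fix a threshold. By submodularity, an accepted iteration replaces $X$ by $X_\ell$, whose size is less than $(1-\delta)|X|$. Other iterations do not enlarge $X$. So $X$ is empty after at most $\lceil\delta^{-1}\ln n\rceil$ accepted iterations. The second claim follows because each iteration is accepted by a fresh coin. ∎

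We index the objects of iteration $t$ by $t$. Let $w(e)=\theta_t$ if $e$ leaves $W$ in iteration $t$, and let $w(e)=0$ if it never leaves. Write $w(A)=\sum_{e\in A}w(e)$ and
$$\Phi=\mathbb E\sum_t\theta_t|B_t|.$$
The coin is tossed after the batch is drawn, so the final set $H$ satisfies $\mathbb E\,w(H)=\varphi\Phi$.

**Lemma 8.** *At termination, $f(A)\ge f(\emptyset)+w(A)$ for all $A\subseteq\Gamma$. Furthermore,*
$$(\beta-\varepsilon)f(\mathrm{OPT})\le f(\emptyset)+(1+\varepsilon)\big(\varphi\Phi+\mathbb E\,w(\mathrm{OPT}\setminus H)\big),$$
*where $\beta=1-\varphi$ in general, and $\beta=1$ if $f$ is monotone.*

*Proof.* Order $H$ by iteration, and within a batch by its random order. Each $e\in\Gamma$ has marginal value at least $w(e)$ with respect to all its predecessors in $H$. The first claim follows by submodularity.

While the threshold is $\theta$, every $e\in W$ satisfies $f(e\mid H)\le(1+\varepsilon)\theta$. For the first threshold this follows from the choice of $\mu$. For later ones it holds because the previous loop ended with $X=\emptyset$.

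Therefore, at termination, $f(H)\le f(\emptyset)+(1+\varepsilon)w(H)$. Also, every $e\notin H$ that has left $W$ satisfies $f(e\mid H)\le(1+\varepsilon)w(e)$. Every $e$ still in $W$ satisfies $f(e\mid H)<\varepsilon\mu/r$. Summing over $\mathrm{OPT}\setminus H$ gives
$$f(H\cup\mathrm{OPT})\le f(\emptyset)+(1+\varepsilon)\big(w(H)+w(\mathrm{OPT}\setminus H)\big)+\varepsilon\mu .$$

Each element lies in at most one batch, so it belongs to $H$ with probability at most $\varphi$. Lemma 3 applied to $f(\cdot\cup\mathrm{OPT})$, or monotonicity, yields $\mathbb Ef(H\cup\mathrm{OPT})\ge\beta f(\mathrm{OPT})$. Finally, $\mu\le f(\mathrm{OPT})$. ∎

## B Proof of Theorem 1

In the general variant $S=\emptyset$ throughout. By (1), a maximum independent subset of $B_t$ is a base of $B_t\cup D_t$. Definition 1 then gives $|\mathrm{OPT}\cap(B_t\cup D_t)|\le p|B_t|$. Only elements of $B_t\cup D_t$ leave $W$ in iteration $t$, so $\mathbb E\,w(\mathrm{OPT})\le p\Phi$. Lemma 8 gives
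$$f(\mathrm{OPT})\le4f(\emptyset)+5\big(p+\tfrac12\big)\Phi.\tag3$$

Let $C_t$ be the candidate of an accepted iteration. By Lemma 6, $\nu(G_t)\le\nu(B_t)\le|B_t\setminus G_t|$. By Lemma 5(b), the expected size of $C_t$ given the batch is at least
$$\tfrac34|G_t|-2\nu(G_t)\ge\tfrac34|B_t|-\tfrac{11}4|B_t\setminus G_t|.$$
Lemma 6 with $\delta=1/11$ now gives $\mathbb E\sum_{t\text{ accepted}}\theta_t|C_t|\ge\varphi\Phi/2=\Phi/4$.

There are at most $T$ candidates, and each is an independent subset of $\Gamma$. By Lemma 8, the output satisfies $\mathbb Ef(\Omega)\ge f(\emptyset)+\Phi/(4T)$. With (3), we get $f(\mathrm{OPT})\le30pT\,\mathbb Ef(\Omega)$.

Here $T=O(\log^2n)$, and each iteration takes $O(1)$ rounds. Lemma 7 completes the proof. ∎

## C Proof of Theorem 2

We start from the partition matroids with increasing budgets of Karp et al. (1988), which reveal one part per round of independence queries. Rank queries would expose such a matroid quickly, so we add two ingredients.

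First, the constraint on a class of light elements is waived for sets that contain no heavier element. The rank oracle prefers this option as soon as the violation is large, and so it reveals little. Second, a set only has to satisfy one of many hidden matroids in each class. This makes the family a $p$-system.

### C.1 The Construction

The symbols introduced here are local to this appendix. Let
$$L=R+1,\qquad h=1+\Big\lceil\frac{2kL^2}{p-1}\Big\rceil,\qquad\Lambda=8k^2L^2h,\qquad\pi=\frac1{kLh}.$$
Choose $c=c(p)$ such that $\Lambda\le(ckR)^4$ for all $k,R$. Then $n\ge\Lambda^{2k}$.

Take disjoint classes $V_1,\dots,V_k$ of sizes $n_j=\Lambda^j\lceil n^{1/3}\rceil$. Their total size is at most $4n^{5/6}\le n$. The remaining elements belong to no independent set, and we ignore them. Let
$$f(S)=\sum_{j=1}^k\frac{|S\cap V_j|}{n_j}.$$
Write $V_{<j}=V_1\cup\dots\cup V_{j-1}$ and $\Delta_j=2n_j/\Lambda$. Then $\Delta_j$ is an integer, and
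$$|V_{<j}|\le\Delta_j,\qquad\pi n_j=4kL\Delta_j.\tag4$$

Each element independently receives at most one label $(g,i)\in[h]\times[L]$, and every label has probability $\pi$. The *cell* $P_{j,g,i}$ consists of the elements of $V_j$ with label $(g,i)$. It has *level* $i$ and *budget* $3i\Delta_j$. The *block* $(j,g)$ is $\bigcup_iP_{j,g,i}$. Define
$$d_j(Q)=\min_{g\in[h]}\sum_{i=1}^L\big(|Q\cap P_{j,g,i}|-3i\Delta_j\big)^+.$$
This is the least number of deletions after which $Q$ respects all budgets of some block of $V_j$. The constraint is the downward-closed family
$$\mathcal I=\{S:\text{ for every }j,\ \ d_j(S)=0\ \text{ or }\ S\cap V_{<j}=\emptyset\}.$$

A set $S$ is independent exactly when, for some $j$, it avoids $V_{<j}$ and has $d_l(S)=0$ for all $l>j$. Therefore
$$\nu(Q)=\min_{j\in[k]}\Big(|Q\cap V_{<j}|+\sum_{l>j}d_l(Q)\Big).\tag5$$

Call the labeling *balanced* if, for all $j$, every cell of $V_j$ has size within $\Delta_j$ of $\pi n_j$. By (4), each block of $V_j$ then has size at most
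$$5kL^2\Delta_j=\frac{5n_j}{4kh}.\tag6$$

### C.2 Additional Lemmas

**Lemma 9.** *If the labeling is balanced, then $\mathcal I$ is a $p$-system, $f(\mathrm{OPT})\ge k-1$, and $V_k$ is the only maximum independent set.*

*Proof.* Let $S$ be a base of $U$. We show that $|U|\le p|S|$. If all $d_j(U)$ vanish, then $S=U$. Otherwise let $j$ be the largest index with $d_j(U)>0$. If $S$ meets $V_{<j}$, choose a block $(j,g)$ whose budgets $S$ respects. If it does not, choose any $g$.

Let $e\in U$ lie outside $V_{<j}$ and outside the block $(j,g)$. Then $S+e$ satisfies all conditions defining $\mathcal I$:

- For $l>j$, we have $d_l(S+e)\le d_l(U)=0$.
- For $l<j$, the condition does not involve $e$.
- For $l=j$, either $S+e$ avoids $V_{<j}$ or it respects the budgets of the block $(j,g)$.

By maximality, $e\in S$. So (4) and (6) give $|U\setminus S|\le6kL^2\Delta_j$.

Since $d_j(U)>0$, the set $U$ has more than $3\Delta_j$ elements in each of the other $h-1$ blocks of $V_j$. All these elements lie in $S$. Hence
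$$(p-1)|S|\ge3(p-1)(h-1)\Delta_j\ge6kL^2\Delta_j\ge|U\setminus S|,$$
which proves the first claim.

Deleting one block from every class leaves an independent set. By (6) and $h\ge2$, its value is at least $k-1$.

Finally, $V_k$ is independent and $d_k(V_k)\ge(4kL-4)\Delta_k>|V_{<k}|$. An independent set that meets $V_{<k}$ thus has at most $|V_{<k}|+n_k-d_k(V_k)<n_k$ elements. ∎

The last claim shows that the second rank oracle of Section 2 returns $|Q\cap V_k|$ on balanced instances. It gives no information, so we may disregard it.

For $t\in[L]$, let
$$d_j^t(Q)=\min\Big\{\Delta_j,\ \min_g\sum_{i\le t}\big(|Q\cap P_{j,g,i}|-3i\Delta_j\big)^+\Big\}.$$
Define $\nu^t$ by (5), with $d^t_l$ in place of $d_l$. It depends only on the cells of level at most $t$.

Let $V_j^t$ be $V_j$ without its cells of level less than $t$, and let $\pi_t=\pi/(1-(t-1)h\pi)\ge\pi$. Call $Q$ *$t$-typical* if
$$\Big|\,|Q\cap P_{j,g,i}|-\pi_t|Q\cap V_j^t|\,\Big|\le\Delta_j\qquad\text{for all }j,\ g\text{ and }i\ge t.$$
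In particular, $V$ is $1$-typical exactly when the labeling is balanced.

**Lemma 10.** *If $Q$ is $t$-typical, then $\nu^t(Q)=\nu(Q)$. A set determined by the cells of level less than $t$ is $t$-typical with probability at least $1-n\exp(-8n^{1/4})$.*

*Proof.* We first show that $\nu^L=\nu$. Clearly $\nu^L\le\nu$. Let $j$ attain the minimum for $\nu^L(Q)$. If $d_l(Q)\le\Delta_l$ for all $l>j$, then $\nu^L(Q)\ge\nu(Q)$. Otherwise take the largest $l>j$ with $d_l(Q)>\Delta_l$. By (4) and (5),
$$\nu^L(Q)\ge\Delta_l+\sum_{l'>l}d_{l'}(Q)\ge|Q\cap V_{<l}|+\sum_{l'>l}d_{l'}(Q)\ge\nu(Q).$$

Now let $Q$ be $t$-typical, and fix a block $(j,g)$. If $Q$ exceeds no budget of level above $t$ in this block, then the sums over $i\le t$ and $i\le L$ coincide. Otherwise, typicality gives
$$|Q\cap P_{j,g,t}|>3(t+1)\Delta_j-2\Delta_j=3t\Delta_j+\Delta_j,$$
and both sums exceed $\Delta_j$. Hence $d_j^t(Q)=d_j^L(Q)$ for all $j$, and $\nu^t(Q)=\nu(Q)$.

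For the second claim, condition on the cells of level less than $t$. The elements of $V_j^t$ then have independent labels, and each remaining label has probability $\pi_t$. By Hoeffding's inequality, each of the at most $khL$ conditions fails with probability at most
$$2\exp(-2\Delta_j^2/n_j)=2\exp(-8n_j/\Lambda^2).$$
Since $\Lambda\le n^{1/12}$, we have $n_j/\Lambda^2\ge n^{1/3}/\Lambda\ge n^{1/4}$. Also $2khL\le n$, so a union bound finishes the proof. ∎

### C.3 Proof of Theorem 2

Fix the random bits of the algorithm. Consider a simulated run in which a rank query $Q$ of round $t$ receives the answer $|Q|-\nu^t(Q)$. If this run exceeds its allowance of rounds or queries, stop it with output $\emptyset$. Value queries reveal nothing about the labels.

In the simulated run, the queries of round $t$ are determined by the cells of level less than $t$. The output $\Omega$ is determined by the cells of level less than $L$. Let $\mathcal E$ be the event that the labeling is balanced, all queries of each round $t$ are $t$-typical, and $\Omega$ is $L$-typical. By Lemma 10,
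$$\Pr[\text{not }\mathcal E]\le\big(\exp(n^{1/4})+2\big)\,n\exp(-8n^{1/4})\le\frac1{k+1}.$$

On $\mathcal E$ the simulated run equals the real run, so $\Omega\in\mathcal I$. Consider any class $V_j$ after the first class that $\Omega$ meets. Then $d_j(\Omega)=0$, so $|\Omega\cap P_{j,g,L}|\le3L\Delta_j$ for some $g$. Typicality and (4) give
$$\pi|\Omega\cap V_j^L|\le4L\Delta_j=\pi n_j/k.$$
By (6), $|V_j\setminus V_j^L|\le5n_j/(4k)$. Hence $|\Omega\cap V_j|\le3n_j/k$. The first class that $\Omega$ meets contributes at most $1$, so $f(\Omega)\le4$ on $\mathcal E$.

We always have $f\le k$, and $\Pr[\text{not }\mathcal E\mid\text{balanced}]\le1/k$. So the expected value of the real output, conditioned on a balanced labeling, is at most $5$. Averaging over the random bits, there is a balanced labeling on which the algorithm has expected value at most $5$. Lemma 9 completes the proof. ∎

## D Proof of Proposition 1

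Let $\mu>0$ be the largest weight. For $\theta=\mu2^{-j}$ with $0\le j\le\lceil\log_2(2n)\rceil$, let $V^\theta$ be the set of elements of weight at least $\theta$. The elements below the last threshold weigh at most $\mu/2\le f(\mathrm{OPT})/2$ in total. Hence
$$f(\mathrm{OPT})\le4\sum_\theta\theta\,\mathrm{rk}(V^\theta).$$
We treat all thresholds in parallel and return the best set found. Let $\ell=\lceil\log_2\log_2n\rceil$, so that $p^\ell\le p(\log_2n)^{\log_2p}$. It suffices to find an independent subset of $V^\theta$ with expected size at least $\mathrm{rk}(V^\theta)/(16p^{\ell+2})$.

For a non-empty set $U$, let $\lambda=|U|/\mathrm{rk}(U)$, $U_u=\mathrm{unif}(U,u)$ and $\rho(u)=\mathbb E\,\mathrm{rk}(U_u)$. Lemma 5 with $Q=\emptyset$ gives $0\le\rho'\le|U|$ and
$$\mathbb E|U\setminus\mathrm{sp}(U_u)|=u|U|+(1-u)\rho'(u),\qquad\mathbb E|\mathrm{core}(U_u)|=u\rho'(u).$$

Start from $U=V^\theta$ and repeat the following step $\ell$ times: draw $u\in[0,\lambda^{-1/2}]$ uniformly, and replace $U$ by $U'=U\setminus\mathrm{sp}(U_u)$.

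A maximum independent subset of $U_u$ extends to a base of $U$, and by (1) this base lies in $U'$. So $\mathrm{rk}(U')\ge\mathrm{rk}(U)/p$. Moreover,
$$\mathbb E|U'|\le\lambda^{-1/2}|U|+\lambda^{1/2}\,\mathrm{rk}(U)=2\sqrt\lambda\;\mathrm{rk}(U).$$
The new value of $\lambda$ therefore has expectation at most $2p\sqrt\lambda$. By Jensen's inequality and induction, after $\ell$ steps we have $\mathbb E\lambda\le4p^2n^{2^{-\ell}}\le8p^2$.

Finally, take $\mathrm{core}(U_u)$ with $u$ uniform in $[0,1]$. Since $0\le\rho'\le|U|$ and $\int_0^1\rho'=\mathrm{rk}(U)$, its expected size given $U$ is
$$\int_0^1u\rho'(u)\,du\ge\frac{\mathrm{rk}(U)^2}{2|U|}\ge\frac{\mathrm{rk}(V^\theta)}{2\lambda p^\ell}.$$
The claim follows from $\mathbb E[1/\lambda]\ge1/(8p^2)$. Each step takes $O(1)$ rounds. ∎

## E Proofs of Lemma 1 and Lemma 2

### E.1 Proof of Lemma 1

Let $D=\bigcup_iD_i$. Let $Z$ and $B$ be maximum independent subsets of $Q$ and $U$, respectively. By Lemma 4, there is an independent set $M=Z\cup(B\setminus Y)$ with $|Y|\le p|Z\setminus B|$. Since $D$ and $Z$ are disjoint subsets of $U$,
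$$|D\setminus M|\le|D\setminus B|+p|Z\setminus B|\le p|U\setminus B|=p\,\nu(U).$$

Now fix $i$, and let $Z_i$ be a maximum independent subset of $Q_i$. We have $Z_i\setminus M\subseteq Q\setminus Z$, so $|Z_i\setminus M|\le\nu(Q)$. Lemma 4 gives a set $Y_i$ with $|Y_i|\le p\,\nu(Q)$ such that $Z_i\cup(M\setminus Y_i)$ is independent. By (1), this independent set contains no element of $D_i$. Hence $D_i\cap M\subseteq Y_i$.

Summing over $i$ gives $|D\cap M|\le pK\,\nu(Q)$. ∎

### E.2 Proof of Lemma 2

Condition on the start of a stage. Let $U=S\cup B$ and $d=\nu(U)\ge1$.

**One window.** At the start of a window, $Q$ is independent, because it is either $S$ or a core. Let $Q^*$ be its value after step (a), and let $N$ be the number of elements moved to $F$ during that step. These elements lie in $U\setminus Q^*$, so Lemma 1 gives
$$N\le pd+pK\,\nu(Q^*).$$
Summing Lemma 5(a) over the $K$ repetitions gives
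$$\mathbb E\,\nu(Q^*)\le2\tau\,\mathbb EN.$$
Since $2\tau pK=\frac12$, we get $\mathbb EN\le pd+\frac12\mathbb EN$. Therefore
$$\mathbb EN\le2pd,\qquad\mathbb E\,\nu(Q^*)\le d/K.\tag7$$
By Lemma 5(b), the expected number of elements that leave $Q$ in step (c) is at most $d/(K\gamma)\le d/(4J)$.

**One stage.** At the end of the stage, $U\setminus F$ consists of the independent set $Q$, the remaining set $P$, and the elements that left $Q$ in some step (c). In each repetition of step (a), an element of $P$ is sampled with probability $\tau/2$. Thus
$$\mathbb E|P|\le n(1-\tau/2)^{JK}\le n\,e^{-J/(8p)}\le\tfrac14.$$
It follows that $\mathbb E\,\nu(U\setminus F)\le\frac14+\frac d4\le\frac d2$.

**All stages.** Let $d_s$ be the nullity of $S\cup B$ after $s$ stages, with $d_s=0$ after termination. Then $\mathbb Ed_s\le2^{-s}d_0$. The expected number of stages is
$$\sum_{s\ge0}\Pr[d_s\ge1]\le\sum_{s\ge0}\min\{1,n2^{-s}\}\le L.$$
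So the routine returns an independent set after $O(LJK)=O(L^2J^3/\eta)$ rounds in expectation.

Let $F_a$ and $F_b$ be the sets of all elements deleted in steps (a) and (b), respectively. Step (a) deletes only elements of $B$. By (7),
$$\mathbb E|F_a|\le\sum_{s\ge0}2pJ\,\mathbb Ed_s\le\kappa\,d_0.$$
Each execution of step (b) deletes a given element with conditional probability at most $\gamma$. There are at most $LJ$ executions in expectation, so $\Pr[e\in F_b]\le LJ\gamma=\eta$. ∎

## F Proof of Theorem 3

### F.1 Additional Lemmas

**Lemma 11.** *The output satisfies $\mathbb Ef(\Omega)\ge f(\emptyset)+(1-2\varepsilon)\varphi\Phi$.*

*Proof.* Recall that $\mathbb E\,w(H)=\varphi\Phi$. An element of $H$ can be missing from $\Omega=S\cap\Gamma$ for three reasons.

- It lies in $B_t\setminus G_t$ for an accepted iteration $t$. By Lemma 6, such elements have expected total weight at most $\delta\varphi\Phi$.
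- It lies in the set $F_a\subseteq B_t$ of the call to REPAIR in iteration $t$. By Lemmas 2 and 6, such elements have expected total weight at most $\kappa\delta\varphi\Phi$.
- It lies in the set $F_b$ of some call. Condition on the history up to the moment the element joins $H$, which fixes its weight. At most $T$ calls follow, and each puts it in $F_b$ with conditional probability at most $\varepsilon/T$. Such elements have expected total weight at most $\varepsilon\varphi\Phi$.

Since $(\kappa+1)\delta=\varepsilon$, we get $\mathbb E\,w(\Omega)\ge(1-2\varepsilon)\varphi\Phi$. The first claim of Lemma 8 finishes the proof. ∎

The next lemma extends the charging argument of Feldman et al. (2017) to dependent batches and to a solution that can lose elements.

**Lemma 12.** *If $\varphi\ge1/(p+1)$, then $\mathbb E\,w(\mathrm{OPT}\setminus H)\le(1+\delta)\,p\,\varphi\Phi$.*

*Proof.* For the analysis, we maintain a set $O\subseteq\mathrm{OPT}\cap W$ with $S\cup O\in\mathcal I$. Initially $O=\mathrm{OPT}$. Consider an iteration with sets $B,G,D$, and let $b=|B\cap O|$.

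If the iteration is not accepted, replace $O$ by $O\setminus B$. This removes $b$ elements.

If it is accepted, let $Z$ be a maximum independent subset of $S\cup B$, and let $S'$ be the output of REPAIR. We update $O$ in two steps.

1. Apply Lemma 4 to $Z$ and $S\cup O$. It gives a set $Y_1$ with $|Y_1|\le p(|B|-b)$ such that $Z\cup O_1\in\mathcal I$, where $O_1=O\setminus(B\cup Y_1)$. By (1), $O_1\cap D=\emptyset$.
2. Apply Lemma 4 to $S'$ and $Z\cup O_1$. Since $|S'\setminus Z|\le\nu(S\cup B)\le|B\setminus G|$, it gives a set $Y_2$ with $|Y_2|\le p|B\setminus G|$ and $S'\cup(O_1\setminus Y_2)\in\mathcal I$.

Replacing $O$ by $O_1\setminus Y_2$ preserves the invariant. The elements of $B\cap O$ join $H$ in this case.

Given the batch, the expected number of elements that leave $O$ in this iteration without joining $H$ is thus at most
$$(1-\varphi)b+\varphi p(|B|-b)+\varphi p|B\setminus G|\le\varphi p\big(|B|+|B\setminus G|\big),$$
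where we used $1-\varphi\le\varphi p$.

An element $e\in\mathrm{OPT}\setminus H$ with $w(e)>0$ leaves $O$ no later than it leaves $W$. Thresholds do not increase, so $w(e)$ is at most the threshold at which $e$ leaves $O$. The claim follows by multiplying the bound above by $\theta_t$, summing over $t$, and applying Lemma 6. ∎

### F.2 Proof of Theorem 3

Let $\beta=p/(p+1)$ in the general case, and $\beta=1$ in the monotone case. Lemmas 8, 12 and 11, together with $\delta\le\varepsilon$, give
$$(\beta-\varepsilon)f(\mathrm{OPT})\le f(\emptyset)+(1+\varepsilon)^2(p+1)\varphi\Phi\le\frac{(1+\varepsilon)^2(p+1)}{1-2\varepsilon}\,\mathbb Ef(\Omega).$$
Since $\beta\ge\frac12$, we have $\beta-\varepsilon\ge(1-2\varepsilon)\beta$. Both ratios follow.

We have $\kappa=O(p^2\log n)$, and hence $T=O(p^2\varepsilon^{-2}\log^3(n/\varepsilon))$. By Lemma 7, the expected number of rounds outside REPAIR is $O(pT)$. There are at most $T$ calls to REPAIR, each with $\eta=\varepsilon/T$. By Lemma 2, their expected total number of rounds is
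$$O(T^2p^3\varepsilon^{-1}\log^5n)=O\big(p^7\varepsilon^{-5}\log^{11}(n/\varepsilon)\big).\qquad∎$$

## G Proof of Theorem 4

As in Feldman et al. (2017), we hide a set whose elements become cheap once enough of them are chosen. To hide it from the rank oracle as well, we give the same discount to elements that are redundant for $f$.

For a large integer $m$, let $a=\lceil\sqrt m\rceil$ and $b=m+(p-1)a$. The ground set consists of $m$ groups of $2mb$ elements each, so $a=\Theta(n^{1/6})$. Let $f(S)$ be the number of groups that $S$ meets. Let $O$ contain one independently and uniformly chosen element of each group. Define
$$\mathrm{cost}(S)=|S|+(p-1)\min\{f(S),\ |S\setminus O|+a\},\qquad\mathcal I=\{S:\mathrm{cost}(S)\le b\}.$$

Adding an element increases the cost by $1$ or by $p$. Hence $\mathcal I$ is $p$-extendible: in Definition 2, take $Y=B\setminus A$ if $|B\setminus A|\le p$, and any $p$ elements of $B\setminus A$ otherwise. Moreover, $O\in\mathcal I$ and $f(O)=m$.

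Let $\mathcal I_0=\{S:|S|+(p-1)f(S)\le b\}$, which does not depend on $O$. Call a set *thin* if it has fewer than $b$ elements in every group. We compare the two systems on a fixed set $Q$.

- If $Q$ is not thin, it has rank $b-p+1$ in both systems. No independent set is larger, and that many elements of one group are independent.
- If $Q$ is thin, then $\Pr[|Q\cap O|>a]\le\binom ma(2m)^{-a}\le2^{-a}$. If $|Q\cap O|\le a$, every $S\subseteq Q$ satisfies $f(S)\le|S|\le|S\setminus O|+a$. The two systems then agree on all subsets of $Q$.

Fix the random bits of an algorithm with $q\le2^{n^{1/7}}$ queries, and run it on $\mathcal I_0$. With probability at least $1-(q+1)2^{-a}$, every thin set among its queries and its output meets $O$ in at most $a$ elements. In that case, the run on $\mathcal I$ is identical.

Its output $\Omega$ is then independent in $\mathcal I$, hence thin, and hence a member of $\mathcal I_0$. Since $f(\Omega)\le|\Omega|$, this implies $pf(\Omega)\le b$. The expected value of the output is therefore at most
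$$\frac bp+m(q+1)2^{-a}=(1+o(1))\frac mp.$$
Averaging over the random bits, the same bound holds for some fixed choice of $O$. ∎
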